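# Optimal Values Control Approximate Solutions for Most Linear Perturbations of a Sequence of Optimization Problems

Claude

*Autonomous unpublished manuscript*

McLinden proved that, when recovery sequences exist, the approximate solutions of a sequence of linearly perturbed, possibly nonconvex problems in a normed space converge strongly if the objectives share a family of conical minorants (property π). We replace property π by a scalar inequality: the optimal values fall below the limit value by at most a null sequence fixed in advance. The replacement is valid wherever the limit problem is well posed, except on a σ-porous set of perturbations. It follows from an error bound for which no smaller σ-ideal of exceptional sets suffices. Without a rate, property π can fail for all perturbations in any infinite-dimensional reflexive space. For Gaussian perturbations and bounded feasible sets, we give a bound in the covariance seminorm that needs no rate, with a failure probability of optimal order.

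## 1. INTRODUCTION

Let $X\ne\{0\}$ be a real normed space with dual $V$ and closed unit ball $B$. For $\alpha=1,2,\dots,\infty$, let $f_\alpha:X\to(-\infty,+\infty]$ be not identically $+\infty$, and consider

$$P_\alpha(v):\quad\text{minimize } f_\alpha(x)-\langle x,v\rangle\text{ over }x\in X.\tag{1.1}$$

Write $\omega_\alpha(v)$ for the optimal value and $\Omega_\alpha(v,\varepsilon)$ for the set of $\varepsilon$-optimal solutions. Replacing $f_\alpha$ by its biconjugate $f_\alpha^{**}$ on $X$ preserves the value and gives larger sets $\bar\Omega_\alpha(v,\varepsilon)$. Both sets are taken to be empty if $\omega_\alpha(v)=-\infty$. Our upper bounds are stated for the larger sets. The phrase "large $\alpha$" excludes $\alpha=\infty$.

McLinden [11] studied these problems under the recovery half of Mosco convergence:

$$\text{every }x\text{ is the strong limit of some }(x_\alpha)\text{ with }\limsup f_\alpha(x_\alpha)\le f_\infty(x).\tag{1.2}$$

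When $\omega_\infty(v)$ is finite, his *property π* holds at $(x,v)$ if for each $\gamma>0$ there are $\lambda,\mu>0$ with $\lambda/\mu\le\gamma$ such that, for large $\alpha$,

$$f_\alpha(y)\ge\omega_\infty(v)+\langle y,v\rangle-\lambda+\mu\|y-x\|,\qquad\forall y\in X.\tag{1.3}$$

His Theorem 10 derives strong convergence of all approximate solutions from (1.2) and property π. He also suggested that property π should be generic in reflexive spaces.

Later results on norm convergence likewise assume uniform information about the objectives. Beer and Lucchetti [2], Attouch and Wets [1] and Royset [14] use distances between epigraphs on bounded sets. Topalova and Zlateva [15] assume pointwise convergence and a uniform lower bound on $f_\alpha$, and allow generic nonlinear perturbations. Porous exceptional sets occur in Deville and Revalski [8] for a single problem. They also occur in Howlett and Zaslavski [10] for decreasing convex constraints and a variable convex objective.

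Here the information used is the sequence of numbers $\omega_\alpha(v)-\omega_\infty(v)$, at the one parameter $v$ under consideration. Fix a sequence $(\delta_\alpha)$. We show that, outside a σ-porous set, the inequality $\omega_\alpha(v)\ge\omega_\infty(v)-\delta_\alpha$ localizes solutions almost as well as the inequality $f_\alpha\ge f_\infty-\delta_\alpha$ on all of $X$ would. We know of no earlier estimate of this kind.

Section 2 collects background. Section 3 proves the estimate (Theorem 1) and shows that its class of exceptional sets is optimal. Section 4 contains the improvement of McLinden's theorem (Theorem 2). It also shows that genericity of property π in $v$ is false in general, and true in reflexive spaces when the values converge at a common rate. Section 5 dispenses with a prescribed rate for Gaussian perturbations of bounded problems. The error there is measured in the covariance seminorm, which in infinite dimensions is weaker than the norm. Section 6 gives almost-everywhere rates in finite dimensions. None of our four theorems assumes convexity or semicontinuity.

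## 2. PRELIMINARIES

Suppose $\omega_\alpha(v)$ is finite, and put

$$\varphi_\alpha(y)=f_\alpha^{**}(y)-\langle y,v\rangle-\omega_\alpha(v),\qquad G_\alpha(h)=\omega_\alpha(v)-\omega_\alpha(v+h).$$

These convex functions are conjugate to each other, and $\inf\varphi_\alpha=0=G_\alpha(0)$. Dropping the index, we have

$$y\in\bar\Omega(v,\varepsilon)\iff\varphi(y)\le\varepsilon\iff\langle y,h\rangle\le G(h)+\varepsilon,\quad\forall h\in V,\tag{2.1}$$

$$y\in\bar\Omega(w,\varepsilon)\ \Longrightarrow\ \varphi(y)\le\varepsilon+\varphi(a)+\|y-a\|\,\|w-v\|,\quad\forall a\in X.\tag{2.2}$$

For $\tau>0$, the support function of $S=\bar\Omega(v,\tau)$ is given by the formula of Moreau and Rockafellar [17, Theorem 2.4.11]:

$$\sigma_S(h)=\inf_{\lambda>0}\frac{G(\lambda h)+\tau}{\lambda}.\tag{2.3}$$

Part (a) of the next lemma is Robinson's error bound [13].

**LEMMA 1.** *Let $\tau>0$, $S=\bar\Omega(v,\tau)$ and $D=\operatorname{diam}S$. In (a) and (b), assume $D<\infty$.*

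*(a) If $\varphi(y)<\infty$, then $\operatorname{dist}(y,S)\le D(\varphi(y)-\tau)^+/\tau$.*

*(b) If $D\|e\|\le\tau$, then $G(e)\le\sigma_S(e)$.*

*(c) Let $c\ge0$ and $t>0$. If $\langle y,h\rangle\le G(h)+\tau+c\|h\|$ whenever $\|h\|\le t$, then $\operatorname{dist}(y,S)\le c+\tau/t$.*

*Proof.* (a) Suppose $\varphi(y)>\tau$, and take $a$ with $\eta=\varphi(a)<\tau$. The point
$$p=a+\frac{\tau-\eta}{\varphi(y)-\eta}(y-a)$$
lies in $S$, and $\|y-p\|=\|p-a\|(\varphi(y)-\tau)/(\tau-\eta)$. Use $\|p-a\|\le D$ and let $\eta\to0$.

(b) By (a), every $y\in\operatorname{dom}\varphi$ satisfies
$$\langle y,e\rangle-\varphi(y)\le\sigma_S(e)+\|e\|\operatorname{dist}(y,S)-\varphi(y)\le\sigma_S(e).$$

(c) For $\|h\|>t$, apply the hypothesis at $th/\|h\|$ and use convexity of $G$. It follows that $\langle y,h\rangle\le G(h)+\tau+(c+\tau/t)\|h\|$ for all $h$. By (2.3), $\langle y,h\rangle\le\sigma_S(h)+(c+\tau/t)\|h\|$. Separation finishes the proof. ∎

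Let $W$ be the set of $v$ at which the limit problem is *well posed*. This means that $\omega_\infty(v)$ is finite and, for some $x(v)\in X$,

$$R(\tau):=\sup\{\|y-x(v)\|:y\in\bar\Omega_\infty(v,\tau)\}\to0\quad\text{as }\tau\downarrow0.$$

Then $\bar\Omega_\infty(v,0)=\{x(v)\}$. If $f_\infty$ is lower semicontinuous, $x(v)$ is the unique solution of $P_\infty(v)$.

A set $E\subset V$ is *porous at* $v$ if $\limsup_{h\to0}\operatorname{dist}(v+h,E)/\|h\|>0$. It is *porous* if this holds at each of its points, and *σ-porous* if it is a countable union of porous sets. A σ-porous set is meager, and in finite dimensions it is Lebesgue null [16]. For any $E$, the set

$$\operatorname{por}E=\{v\in E:E\text{ is porous at }v\}$$

is porous. The idea that a badly placed supporting functional creates a hole in a set of parameters comes from Preiss and Zajíček [12].

We close by recalling the theorem to be improved.

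**THEOREM A** (McLinden [11, Theorems 10 and 10′]). *Assume (1.2) and property π at $(x,v)$. If $v_\alpha\to v$ strongly, $\varepsilon_\alpha\to0$ and $y_\alpha\in\bar\Omega_\alpha(v_\alpha,\varepsilon_\alpha)$, then $y_\alpha\to x$ strongly. If moreover $\Omega_\infty(v,0)=\{x\}\ne\operatorname{dom}f_\infty$ and $y_\alpha\in\Omega_\alpha(v_\alpha,\varepsilon_\alpha)$, then $\omega_\alpha(v_\alpha)\to\omega_\infty(v)$ and $f_\alpha(y_\alpha)\to f_\infty(x)$.*

## 3. BEHAVIOR OF Ω(v, ε) UNDER A BOUND ON ω(v)

If $f_\alpha\ge f_\infty-\delta_\alpha$ everywhere, then $\bar\Omega_\alpha(v,\varepsilon)\subset\bar\Omega_\infty(v,\tau)$ whenever

$$\tau>0,\qquad\tau\ge\varepsilon+\delta_\alpha+\omega_\alpha(v)-\omega_\infty(v).\tag{3.1}$$

The next theorem nearly recovers this inclusion, with the same $\tau$, from the optimal values alone. It does not use (1.2).

**THEOREM 1.** *Let numbers $\delta_\alpha\ge0$ be given. There is a σ-porous set $N\subset V$ with the following property. Suppose $v\notin N$ and*

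$$\omega_\alpha(v)\ge\omega_\infty(v)-\delta_\alpha>-\infty\quad\text{for large }\alpha.\tag{3.2}$$

*Then for every $\theta>0$ there is $M<\infty$ such that, for large $\alpha$, all $\varepsilon\ge0$ and all $\tau$ satisfying (3.1),*

$$\operatorname{dist}\big(y,\bar\Omega_\infty(v,\tau)\big)\le\theta\operatorname{diam}\bar\Omega_\infty(v,\tau)+M\tau,\qquad\forall y\in\bar\Omega_\alpha(v,\varepsilon).\tag{3.3}$$

*Proof.* Put

$$E_m=\{w:\omega_\alpha(w)\ge\omega_\infty(w)-\delta_\alpha>-\infty\text{ for }m\le\alpha<\infty\},\qquad N=\bigcup_m\operatorname{por}E_m.$$

Let $v\notin N$ satisfy (3.2), and choose $m$ with $v\in E_m$. Set $s=\min\{1/2,\theta/10\}$. Since $E_m$ is not porous at $v$, there is $r>0$ such that

$$\operatorname{dist}(v+k,E_m)<s^2\|k\|\quad\text{for }0<\|k\|\le r.\tag{3.4}$$

Fix $\alpha\ge m$ and $\varepsilon,\tau,y$ as in the statement. Write $G=G_\infty$, $S=\bar\Omega_\infty(v,\tau)$, $D=\operatorname{diam}S$ and $d=\operatorname{dist}(y,S)$. We may assume $D<\infty$. By (2.1) and (3.1),

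$$\langle y,k\rangle\le\omega_\alpha(v)-\omega_\alpha(v+k)+\varepsilon\le G(k)+\tau\quad\text{if }v+k\in E_m.\tag{3.5}$$

We extend this inequality, with a small loss, to a ball. Define $t$ by $1/t=1/r+sD/\tau$, and let $0<\|h\|\le t$. Applying (3.4) to $(1-s)h$ gives $e\in V$ with

$$\|e\|\le s\|h\|,\qquad v+(1-s)h+se\in E_m.$$

Since $D\|e\|\le sDt\le\tau$, Lemma 1(b) yields

$$G(e)-\langle y,e\rangle\le\sup_{a\in S}\langle a-y,e\rangle\le s(d+D)\|h\|.$$

Insert $k=(1-s)h+se$ in (3.5), use convexity of $G$, and divide by $1-s$. As $s/(1-s)\le1$, we obtain

$$\langle y,h\rangle\le G(h)+\tau'+s(d+D)\|h\|,\qquad\tau'=\frac{\tau}{1-s}\le2\tau.$$

Lemma 1(c) now gives

$$\operatorname{dist}\big(y,\bar\Omega_\infty(v,\tau')\big)\le s(d+D)+2\tau/r+2sD.$$

By Lemma 1(a), each point of $\bar\Omega_\infty(v,\tau')$ has distance at most $2sD$ from $S$. Hence $d\le sd+5sD+2\tau/r$, and so $d\le10sD+4\tau/r$. This is (3.3) with $M=4/r$. ∎

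Below, $N(\delta)$ denotes the union of the sets $N$ associated with the sequences $(c\delta_\alpha)$, $c=1,2,\dots$. It is σ-porous. We can now let the parameter move as well.

**COROLLARY 1.** *Let $0\le\delta_\alpha\to0$ and $v\in W\setminus N(\delta)$. Assume $|\omega_\alpha(v)-\omega_\infty(v)|=O(\delta_\alpha)$, and $R(\tau)=O(\tau^p)$ as $\tau\downarrow0$, where $0<p<1$. If $v_\alpha\to v$ strongly, $\varepsilon_\alpha\to0$ and $y_\alpha\in\bar\Omega_\alpha(v_\alpha,\varepsilon_\alpha)$, then*

$$\|y_\alpha-x(v)\|=O\big((\delta_\alpha+\varepsilon_\alpha)^p+\|v_\alpha-v\|^{p/(1-p)}\big).$$

*Proof.* Put $\psi(\tau)=\tau^p+\tau$. By Lemma 1(a), $R/\psi$ is bounded on $(0,\infty)$. Theorem 1 with $\theta=1$ therefore gives $C$ such that, for large $\alpha$,

$$\|y-x(v)\|\le C\psi(\varphi_\alpha(y)+\delta_\alpha),\qquad\forall y\in\operatorname{dom}\varphi_\alpha.\tag{3.6}$$

Let $t=\|v_\alpha-v\|$ and $q=\varphi_\alpha(y_\alpha)+\delta_\alpha$. In (2.2), let $a$ run through a minimizing sequence for $\varphi_\alpha$, and apply (3.6) to both $a$ and $y_\alpha$. This gives $q\le\delta_\alpha+\varepsilon_\alpha+2Ct(q^p+q)$. Once $4Ct\le1$, it follows that

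$$q\le\max\{4(\delta_\alpha+\varepsilon_\alpha),\,(8Ct)^{1/(1-p)}\}.$$

Substitute this in (3.6). ∎

No smaller σ-ideal can replace the σ-porous sets in Theorem 1, even on the line and for uniformly convergent objectives.

**PROPOSITION 1.** *Let $X=V$ be a Hilbert space and $\emptyset\ne E\subset X$. Put $\delta_\alpha=0$ and*

$$f_\infty(y)=\tfrac12\|y\|^2,\qquad f_\alpha(y)=f_\infty(y)-\tfrac12\min\{\operatorname{dist}(y,E)^2,1/\alpha\}.$$

*Then (3.2) holds on $E$, and the conclusion of Theorem 1 fails at every $v\in\operatorname{por}E$.*

*Proof.* We have $\omega_\infty(v)=-\frac12\|v\|^2$ and

$$f_\alpha(y)-\langle y,v\rangle-\omega_\infty(v)=\tfrac12\|y-v\|^2-\tfrac12\min\{\operatorname{dist}(y,E)^2,1/\alpha\}.$$

Thus $\omega_\alpha=\omega_\infty$ on $E$. If $v\in\operatorname{por}E$, there are $\kappa\in(0,1)$ and arbitrarily small $h\ne0$ with $\operatorname{dist}(v+h,E)>\kappa\|h\|$. For such $h$ with $\|h\|^2\le1/\alpha$,

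$$v+h\in\Omega_\alpha(v,\tau),\qquad\tau=\tfrac12(1-\kappa^2)\|h\|^2.$$

The set $\bar\Omega_\infty(v,\tau)$ is the ball about $v$ of radius $\sqrt{1-\kappa^2}\,\|h\|$. The left side of (3.3) is therefore at least $\kappa^2\|h\|/2$, while the right side is at most $2\theta\|h\|+M\|h\|^2$. With $\theta=\kappa^2/8$ and $h$ small, (3.3) fails for any given $\alpha$ and $M$. ∎

If $E\subset\mathbb R$ in this example is closed, nowhere dense and of positive measure, then (3.2) holds exactly on $E$. Theorem 1 applies at almost every point of $E$, although (3.2) holds on no open set.

## 4. SUFFICIENCY CRITERIA ENSURING STRONG CONVERGENCE

We first express property π in terms of solution sets. The converse part below is essentially contained in [11, Section 6].

**LEMMA 2.** *Assume (1.2), let $\omega_\infty(v)$ be finite, and consider the conditions*

*(i) $\omega_\alpha(v)\to\omega_\infty(v)$;*

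*(ii) for each $\gamma>0$ there is $\varepsilon>0$ with $\bar\Omega_\alpha(v,\varepsilon)\subset x+\gamma B$ for large $\alpha$.*

*Together they imply property π at $(x,v)$. Conversely, property π implies (ii), $v\in W$ and $x=x(v)$. It also implies (i) if $\operatorname{dom}f_\infty\ne\{x\}$.*

*Proof.* Under (i) and (ii), Lemma 1(a) gives $\|y-x\|\le\gamma+2\gamma\varphi_\alpha(y)/\varepsilon$ for large $\alpha$ and all $y$. Put $\mu=\varepsilon/(2\gamma)$. Eventually $\omega_\alpha(v)\ge\omega_\infty(v)-\mu\gamma$, so (1.3) holds with $\lambda=2\mu\gamma$. As $\gamma$ is arbitrary, property π follows.

For the converse, note that (1.2) implies

$$\limsup\omega_\alpha(v)\le\omega_\infty(v).\tag{4.1}$$

It also implies that (1.3) passes to $\alpha=\infty$. The minorant in (1.3) is convex and continuous, so it minorizes $f_\alpha^{**}$ too. Thus $\bar\Omega_\alpha(v,\lambda)\subset x+3\gamma B$ for large $\alpha$ and for $\alpha=\infty$. This proves (ii), $v\in W$ and $x=x(v)$.

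Finally, suppose $x\ne y\in\operatorname{dom}f_\infty$. Then
$$\lambda(\|y-x\|/\gamma-1)\le f_\infty(y)-\langle y,v\rangle-\omega_\infty(v),$$
so $\lambda\to0$ as $\gamma\to0$. Since (1.3) gives $\omega_\alpha(v)\ge\omega_\infty(v)-\lambda$, (i) follows from (4.1). ∎

**THEOREM 2.** *Assume (1.2), and let $0\le\delta_\alpha\to0$. For every $v\in W$ outside a σ-porous set, each of the following conditions implies property π at $(x(v),v)$, and hence the conclusions of Theorem A.*

*(a) For some $c$, one has $\omega_\alpha(v)\ge\omega_\infty(v)-c\delta_\alpha$ for large $\alpha$.*

*(b) One has $\omega_\alpha(v)\to\omega_\infty(v)$, and at least one sequence $y_\alpha\in\bar\Omega_\alpha(v,\delta_\alpha)$, defined for large $\alpha$, converges strongly to $x(v)$.*

*Conversely, if all $\delta_\alpha>0$ and $\operatorname{dom}f_\infty$ has more than one point, then property π at any $(x,v)$ implies $v\in W$ and (b).*

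*Proof.* The converse follows from Lemma 2. For the direct assertions, write $x=x(v)$. Condition (i) of Lemma 2 holds in both cases, by (4.1) in case (a). It remains to verify (ii).

(a) Let $v\notin N(\delta)$, and take $c$ to be a positive integer. For each $\theta>0$, Theorem 1 gives $M$ such that, for large $\alpha$,

$$\|y-x\|\le(1+2\theta)R(\tau)+M\tau,\qquad\forall y\in\bar\Omega_\alpha(v,\varepsilon),\tag{4.2}$$

whenever $\tau>0$ and $\tau\ge\varepsilon+c\delta_\alpha+\omega_\alpha(v)-\omega_\infty(v)$. Given $\gamma$, fix $\tau$ so that the right side of (4.2) is at most $\gamma$. The choice $\varepsilon=\tau/2$ is admissible for large $\alpha$, which proves (ii).

(b) The map $x(\cdot)$ is continuous on $W$. Indeed, for $w\in W$, (2.2) gives $\varphi_\infty(x(w))\le\|x(w)-x\|\,\|w-v\|$. By Lemma 1(a),

$$\|x(w)-x\|\le R(\tau)+\frac{2R(\tau)}{\tau}\|w-v\|\,\|x(w)-x\|.$$

Hence $\|x(w)-x\|\le2R(\tau)$ for $w$ near $v$.

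Let $E_{j,m}$ be the set of $w\in W$ such that $\bar\Omega_\alpha(w,\delta_\alpha)$ meets $x(w)+j^{-1}B$ for $m\le\alpha<\infty$. Suppose $v$ satisfies (b) and lies in none of the sets $\operatorname{por}E_{j,m}$. Given $j$, choose $m$ with $v\in E_{j,m}$. Then choose $r>0$ so that

- $\operatorname{dist}(v+h,E_{j,m})<r/4$ whenever $\|h\|=r$;
- $\|x(w)-x\|\le1/j$ whenever $w\in W$ and $\|w-v\|\le2r$.

Put $\varepsilon=r/(4j)$. Let $\alpha\ge m$ be so large that $\delta_\alpha\le\varepsilon$, and let $y\in\bar\Omega_\alpha(v,\varepsilon)$. Take $h$ with $\|h\|=r$ and $\langle y-x,h\rangle=r\|y-x\|$. There are $w\in E_{j,m}$ with $\|w-v-h\|<r/4$ and $y'\in\bar\Omega_\alpha(w,\delta_\alpha)$ with $\|y'-x\|\le2/j$. Adding the inequalities (2.1) at $v$ and at $w$ gives $\langle y-y',w-v\rangle\le2\varepsilon$. Therefore

$$\frac{3r}4\|y-x\|\le\langle y-x,w-v\rangle\le\frac2j\cdot\frac{5r}4+2\varepsilon=\frac{3r}j.$$

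Thus $\|y-x\|\le4/j$, which proves (ii). ∎

The sequence $(\delta_\alpha)$ may tend to zero arbitrarily slowly. Under (a), estimate (4.2) also supplies a rate, which Theorem A does not. In reflexive spaces the restriction to $W$ can be dropped.

**COROLLARY 2.** *Assume (1.2), let $X$ be reflexive, and let $0\le\delta_\alpha\to0$. Outside a σ-porous set, every $v$ that satisfies (a) and has $\omega_\infty(v)$ finite belongs to $W$, and property π holds at $(x(v),v)$.*

*Proof.* Let $U=\{\omega_\infty>-\infty\}$. It suffices to show that $U\setminus W$ is σ-porous. By separation, a closed convex set is porous at each of its noninterior points. Applying this to the sets $\{\omega_\infty\ge-k\}$ disposes of $U\setminus\operatorname{int}U$.

On $\operatorname{int}U$ the convex function $-\omega_\infty$ is continuous. A continuous convex function on an open convex subset of an Asplund space is Fréchet differentiable outside a cone small, hence σ-porous, set [7, Section 6]. If $x\in X$ is the derivative at $v$, then (2.1) gives $\langle y-x,h\rangle\le o(\|h\|)+\tau$ uniformly for $y\in\bar\Omega_\infty(v,\tau)$. Hence $v\in W$. ∎

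Some condition beyond convergence of the values is needed.

**PROPOSITION 2.** *On every infinite-dimensional reflexive space there are lower semicontinuous convex functions $f_\alpha$, with uniformly bounded domains, such that $f_\alpha\to f_\infty$ in Mosco's sense and $\omega_\alpha\to\omega_\infty$ everywhere, but property π holds at no pair $(x,v)$.*

*Proof.* Take a weakly null sequence of unit vectors $e_\alpha$ and any nonempty compact convex set $C$. Let $f_\alpha$ and $f_\infty$ be the indicator functions of $C+[-e_\alpha,e_\alpha]$ and $C$. These sets contain $C$, and weak limits of points drawn from them lie in $C$, so Mosco convergence holds. Also $\omega_\alpha(v)=\omega_\infty(v)-|\langle e_\alpha,v\rangle|$.

If $a$ solves $P_\infty(v)$, then one of $a\pm e_\alpha$ solves $P_\alpha(v)$. These solutions do not converge strongly, so Theorem A excludes property π. ∎

With $C=\{0\}$ and $v=0$, this example also shows that Theorem 2 needs an exceptional set.

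On the other hand, let $f_\alpha(te_\alpha)=|t|$ for $|t|\le1$, with $f_\alpha=+\infty$ elsewhere, and let $f_\infty$ be the indicator of $\{0\}$. Then (a) holds at every $v$ with $\delta_\alpha=0$. Yet $(e_\alpha,1)\in\operatorname{epi}f_\alpha$ stays at distance one from $\operatorname{epi}f_\infty$. Thus (a) implies neither convergence in epigraphical distance nor the uniform lower bound of [15].

## 5. GAUSSIAN PERTURBATIONS

So far the rate has been chosen before the parameter. We now bound the error in the solutions by the actual error in the values.

Let $\xi$ be a centered Gaussian random vector in a separable closed subspace $V_0$ of $V$. A nonzero mean can be absorbed into the objectives. For a nonempty bounded set $K\subset X$, define the covariance seminorm and the Gaussian width by

$$|y|=\big(\mathbb E\langle y,\xi\rangle^2\big)^{1/2},\qquad\ell=\mathbb E\sup_{y\in K}\langle y,\xi\rangle<\infty.$$

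**THEOREM 3.** *Assume $f_\alpha$ and $f_\infty$ are bounded below and have domains in $K$. For every $L>0$, with probability at least $1-8\ell/L$,*

$$|y-x|^2\le L\big(\varepsilon+\varepsilon'+|\omega_\alpha(\xi)-\omega_\infty(\xi)|\big)\tag{5.1}$$

*holds simultaneously for all $\varepsilon,\varepsilon'\ge0$, $y\in\bar\Omega_\alpha(\xi,\varepsilon)$ and $x\in\bar\Omega_\infty(\xi,\varepsilon')$.*

*Conversely, for every $\xi$, $K$ and $L$ there are such functions for which this assertion fails with probability at least $\frac1{80}\min\{1,\ell/L\}$.*

The closest results we know are anti-concentration bounds for a Gaussian maximum [5] and for a difference of two maxima [4], together with gap estimates in discrete optimization [3]. These concern a gap of a specified size, whereas (5.1) compares the gap with the distance between solutions at all scales at once. For smooth functions in a fixed dimension, a related weak-type bound for the derivative of a square root is due to Ghisi and Gobbino [9]. The translation argument below is a discrete Gaussian form of the sliding-paraboloid method behind Jensen's lemma [6, Lemma A.3].

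**PROPOSITION 3.** *Let $f$ be proper and bounded below, with domain in $K$. Put $\Phi(y)=f(y)-\langle y,\xi\rangle-\omega(\xi)$. With probability at least $1-8\ell/L$,*

$$|y-y'|^2\le L\big(\Phi(y)+\Phi(y')\big),\qquad\forall y,y'\in\operatorname{dom}f.\tag{5.2}$$

*Proof.* First suppose $\operatorname{dom}f$ is finite. Translation changes neither (5.2) nor the width, so assume $0\in\operatorname{dom}f$. Represent the variables $\langle y,\xi\rangle$ as $\langle y_i,Z\rangle$, where $Z$ is standard Gaussian in some $\mathbb R^n$. The seminorm becomes the Euclidean norm. Among points with the same representative, keep one of least cost, since (5.2) for the others then follows. We thus have distinct vectors $y_i$, one of them zero, with costs $c_i$.

For $b>0$, let $C_i$ be the set of $z\in\mathbb R^n$ for which $j=i$ minimizes

$$c_j-\langle y_j,z\rangle-\tfrac b2|y_j|^2.$$

These cells cover $\mathbb R^n$ and overlap in null sets. Expanding the square shows that the translate $A_i=C_i+by_i$ is

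$$A_i=\{u:\ c_j-\langle y_j,u\rangle\ge c_i-\langle y_i,u\rangle+\tfrac b2|y_j-y_i|^2\text{ for all }j\}.\tag{5.3}$$

In particular the $A_i$ are disjoint. Let $A$ be their union, and put $Y=y_i$ when $Z\in C_i$. Translating the Gaussian density on each cell gives

$$\mathbb P(Z\in A)=\mathbb E\exp\big(-b\langle Y,Z\rangle-\tfrac12b^2|Y|^2\big).\tag{5.4}$$

Now $\mathbb E\langle Y,Z\rangle\le\ell$, and $\ell\ge\mathbb E\langle y_i,Z\rangle^+=|y_i|/\sqrt{2\pi}$. With $t=b\ell$, Jensen's inequality yields

$$\mathbb P(Z\in A)\ge e^{-t-\pi t^2}\ge1-2t.$$

The last inequality is trivial for $t\ge1/2$. For $t<1/2$ it follows from $-\log(1-2t)\ge2t+2t^2\ge t+\pi t^2$.

On $A_i$, (5.3) gives

$$|y_j-y_k|^2\le2|y_j-y_i|^2+2|y_k-y_i|^2\le\frac4b\big(\Phi(y_j)+\Phi(y_k)\big).$$

Taking $b=4/L$ settles the finite case.

In general, give $K$ the topology of pointwise convergence on $V_0$. It is pseudometrizable and second countable, because $K$ is bounded and $V_0$ is separable. The seminorm is continuous for it, by dominated convergence. Choose points $y_j$ so that $(y_j,f(y_j))$ is dense in the graph of $f$ over its domain. Then (5.2) is equivalent to its restriction to pairs $(y_j,y_k)$, and so defines an event.

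Restricting $f$ to $\{y_1,\dots,y_n\}$ can only raise the optimal value, and hence can only lower $\Phi$ at these points. If (5.2) fails for $f$, it therefore fails for these restrictions for all large $n$. Fatou's lemma completes the proof. ∎

*Proof of Theorem 3.* Apply Proposition 3 to $f=\min\{f_\alpha^{**},f_\infty^{**}\}$. Its domain lies in the closed convex hull of $K$, which also has width $\ell$. Its value function is $\min\{\omega_\alpha,\omega_\infty\}$. For $y$ and $x$ as in the theorem,

$$\Phi(y)+\Phi(x)\le\varepsilon+\varepsilon'+|\omega_\alpha(\xi)-\omega_\infty(\xi)|,$$

which proves (5.1).

For the converse, assume $\ell>0$. Choose a finite set $K_0\subset K$ of width $\ell_0\ge\ell/2$ whose points are distinct for the seminorm. Fix $y_0\in K_0$. Let $f_\alpha(y)=f_\infty(y)=|y-y_0|^2/L$ on $K_0$, and let both be $+\infty$ elsewhere.

Translate $y_0$ to zero and use the preceding notation with $b=2/L$. Then $c_j=b|y_j|^2/2$, so
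$$\langle Y,Z\rangle=T:=\max_j\langle y_j,Z\rangle\ge0.$$
By (5.3), assertion (5.1) fails outside $A$, with $x$ an exact solution. By (5.4), $\mathbb P(Z\notin A)\ge\mathbb E(1-e^{-bT})$.

The Gaussian Poincaré inequality gives $\operatorname{Var}T\le\max_j|y_j|^2\le2\pi\ell_0^2$. The Paley–Zygmund inequality then gives $\mathbb P(T\ge\ell_0/2)\ge1/(4+8\pi)>1/30$. Hence the failure probability is at least

$$\tfrac1{30}\big(1-e^{-\ell/(2L)}\big)\ge\tfrac1{80}\min\{1,\ell/L\}.\qquad∎$$

## 6. THE FINITE-DIMENSIONAL CASE

In Euclidean space the two approaches combine, and (1.2) is not needed. Write $\Delta_\alpha(v)=|\omega_\alpha(v)-\omega_\infty(v)|$.

**THEOREM 4.** *Let $X=\mathbb R^n$. Fix $0\le\delta_\alpha\to0$ and $L_\alpha>0$ with $\sum1/L_\alpha<\infty$. Almost every $v$ with $\omega_\infty(v)$ finite belongs to $W$ and has the following properties. In (a) and (b), the sequences $v_\alpha\to v$, $\varepsilon_\alpha\to0$ and $y_\alpha\in\bar\Omega_\alpha(v_\alpha,\varepsilon_\alpha)$ are arbitrary.*

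*(a) If $\Delta_\alpha(v)=O(\delta_\alpha)$, then $\|y_\alpha-x(v)\|=O\big(\sqrt{\delta_\alpha+\varepsilon_\alpha}+\|v_\alpha-v\|\big)$.*

*(b) If $\Delta_\alpha(v)\to0$, then $y_\alpha\to x(v)$.*

*(c) If each of $f_1,f_2,\dots,f_\infty$ is bounded below and their domains lie in one bounded set, then for large $\alpha$,*

$$\|y-x(v)\|^2\le L_\alpha\big(\varepsilon+\Delta_\alpha(v)\big),\qquad\forall\varepsilon\ge0,\ \forall y\in\bar\Omega_\alpha(v,\varepsilon).$$

*Proof.* The boundary of the convex set $\{\omega_\infty>-\infty\}$ is null. By Alexandrov's theorem (see [6, Theorem A.2]), at almost every interior point $v$ there are $x$ and $C$ with $G_\infty(h)\le\langle x,h\rangle+C\|h\|^2$ for small $h$. Taking $\|h\|=\sqrt\tau$ in (2.1) shows that $v\in W$ and $R(\tau)=O(\sqrt\tau)$. Since $N(\delta)$ is null, Corollary 1 gives (a).

For (b), let $H$ be the Borel set on which $\omega_\infty$ is finite and $\Delta_\alpha\to0$. Let $\mathbb P$ be standard Gaussian measure. Choose increasing indices $\alpha_k$ with

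$$\mathbb P\Big\{v\in H:\sup_{\alpha\ge\alpha_k}\Delta_\alpha(v)>1/k\Big\}\le2^{-k}.$$

Put $\delta'_\alpha=1/k$ for $\alpha_k\le\alpha<\alpha_{k+1}$. By the Borel–Cantelli lemma, $\Delta_\alpha=O(\delta'_\alpha)$ almost everywhere on $H$. Now apply (a) with $(\delta'_\alpha)$.

For (c), apply Theorem 3 with $\xi$ standard Gaussian, $L=L_\alpha$ and $\varepsilon'=0$, and use the Borel–Cantelli lemma again. ∎

The summability condition in (c) is exact.

**PROPOSITION 4.** *Let $L_\alpha>0$ and $\sum1/L_\alpha=\infty$. There is a Mosco convergent sequence on $\mathbb R$, bounded below and with domains in $[0,1]$, such that for almost every $v\in[0,1]$ the exact solutions $y_\alpha$ of $P_\alpha(v)$ fail to satisfy $|y_\alpha-x(v)|^2=O(L_\alpha\Delta_\alpha(v))$.*

*Proof.* Choose powers of two $\eta_\alpha\le1/8$ with $\sum\eta_\alpha=\infty$ and $\eta_\alpha L_\alpha\to0$. Choose positive integer powers of two $n_\alpha$ with $n_{\alpha+1}\ge n_\alpha/\eta_\alpha$. Put $f_\infty(y)=y^2/2$ on $[0,1]$, and

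$$f_\alpha(y)=\frac{y^2}2-\frac1{32n_\alpha^2}\quad\text{on }[0,1]\cap n_\alpha^{-1}\mathbb Z,$$

with the value $+\infty$ elsewhere. Then $f_\alpha\to f_\infty$ in Mosco's sense, and $x(v)=v$ on $[0,1]$.

Suppose the fractional part $s$ of $n_\alpha v$ lies in $[1/4,\,1/4+\eta_\alpha)$. Then

$$|y_\alpha-v|^2=\frac{s^2}{n_\alpha^2}\ge\frac1{16n_\alpha^2},\qquad\Delta_\alpha(v)=\frac{s^2-1/16}{2n_\alpha^2}\le\frac{\eta_\alpha}{2n_\alpha^2}.$$

Thus $L_\alpha\Delta_\alpha(v)\le8\eta_\alpha L_\alpha|y_\alpha-v|^2$. These events have Lebesgue measure $\eta_\alpha$ and depend on disjoint blocks of binary digits of $v$, so they are independent. By the second Borel–Cantelli lemma, almost every $v\in[0,1]$ lies in infinitely many of them. Since $\eta_\alpha L_\alpha\to0$, the assertion follows. ∎
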